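# Escape of a Faster Evader from a Reeds–Shepp Pursuer's Field of View: Sharp Losses from Noise and Sampling on the Tributary Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz solved the game in which a faster evader leaves the conic field of view of a Reeds–Shepp pursuer in minimum time, and showed that sampled strategies approach its value $W$. We determine how much of $W$ the pursuer must give up under small noise and under fast sampling. The results hold for every speed ratio $\nu>1$ and half-angle $0<\alpha<\pi/2$, locally uniformly on the open region covered by the optimal tributaries of the universal line. This region contains the whole interior of the cone outside a bounded set. Under isotropic Brownian noise $\sqrt{2\varepsilon}\,\mathbf B$, the upper and lower values are $W-\kappa\varepsilon\log(1/\varepsilon)+O(\varepsilon)$, although $W$ is $C^2$ there. With sampling period $h$, the best guarantee of any pursuer is $W-\mu h+O(h^2)$. A saturated linear law attains it, whereas the sampled relay loses $2\mu h+O(h^2)$. The constants $\kappa,\mu>0$ are explicit and independent of the state. Both are determined at the point where the universal line meets the evader's dispersal line.

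## 1 Introduction

A vehicle that keeps a target in view reads its sensor at discrete instants and is subject to disturbances. Ruiz (2026a,b), hereafter Parts I and II, solved the ideal version of this problem for a Reeds–Shepp pursuer with a forward cone of half-angle $\alpha$ and an omnidirectional evader. For a speed ratio $\nu>1$, Part II finds the value $W$ at every state and shows that a relay, which reverses and turns toward the evader, is optimal. The front axis is a dispersal line up to a point $E$. Above $E$ it is a universal line fed by tributaries. Part II also proves that sampled strategies attain $W$ to arbitrary precision, without stating a rate, and proposes the universal line as a benchmark for solvers.

This paper finds the limits of that precision. In the forward-only conic game, Lewin and Olsder (1979) already treated singular arcs as limits of nearly optimal play, and the difficulty of answering the opponent's choice on a dispersal line goes back to Isaacs (1965). Braun et al. (2026) study the losses of sample-and-hold strategies numerically in another surveillance game. Small noise corresponds to vanishing viscosity, for which first-order expansions in regions of strong regularity are classical (Fleming 1971; Fleming and Souganidis 1986). Here the first-order estimate fails on an unbounded open set where $W$ is $C^2$, because every optimal play from that set passes through $E$.

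**Contributions.** Let $\nu>1$ and $0<\alpha<\pi/2$. The expansions below are locally uniform on the open tributary region $\mathcal T$.

1. We describe $\mathcal T$ by explicit inequalities that are the same in all the regimes of Part II (Proposition 1).
2. With isotropic Brownian noise of small intensity $\varepsilon$, no pursuer strategy loses less than $\kappa\varepsilon\log(1/\varepsilon)-O(\varepsilon)$ in expected escape time. The relay matches this bound (Theorem 1). The same expansion holds for nonnegative classical solutions of linear growth of the viscous Isaacs problem (Corollary 1).
3. With a small sampling period $h$, no pursuer loses less than $\mu h-O(h^2)$, even with memory and arbitrary controls between samples. A saturated linear law matches this bound. To first order the sampled relay of Part II loses twice as much, while a sampled evader loses only $O(h^2)$ (Theorem 2).

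The two losses have a common explanation. An evader that leaves the axis near $E$ with a lateral offset $d$ saves a time $\lambda d$, while postponing its departure costs time only to second order. Under noise the relay confines the offset to an exponential law of scale $\varepsilon/y_E$. Waiting for a time $\sqrt\varepsilon$ costs $O(\varepsilon)$ and yields an offset of about $(\varepsilon/2y_E)\log(1/\varepsilon)$. The proofs rest on a rigidity lemma for optimal plays, an estimate for a committed heading, and an approximate subsolution that joins the tributary and primary values.

Section 2 fixes the setting and Section 3 studies the plays through $E$. Sections 4 and 5 treat noise and sampling, and Section 6 compares the results with known viscosity rates.

## 2 Formulation and results from Part II

In the normalized reduced frame of Part II, the evader's position $\mathbf x=(x,y)$ obeys
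$$\dot x=u_x+\omega y,\qquad \dot y=u_y-v-\omega x,\qquad \|\mathbf u\|\le\nu,\quad |\omega|\le|v|\le1. \tag{1}$$
The field of view is $K=\{|x|\le y\tan\alpha\}$, with right ray $M_+$. The evader minimizes, and the pursuer maximizes, $t_f=\inf\{t\ge0:\mathbf x(t)\notin K\}$. The *relay* is $v=-1$, $\omega=-\operatorname{sgn}x$. We write
$$\mathbf e(\theta)=(\cos\theta,-\sin\theta),\qquad \mathbf m(\theta)=(\sin\theta,\cos\theta),\qquad \mathbf b(\mathbf x)=(-y,1+x).$$
With $\Delta_v=1+v\ge0$ and $\Delta_\omega=1+\omega\ge0$, the right side of (1) is
$$\mathbf f=\mathbf u+\mathbf b+(\Delta_\omega y,\,-\Delta_v-\Delta_\omega x).$$
The game is symmetric under $x\mapsto-x$.

**Primaries.** Let $\theta=\alpha+\tau$ and $\tau_h=\pi/2-\alpha$. The primaries of Part II are described by the roots of
$$G(\tau;\mathbf x)=(x+1)\cos\theta-y\sin\theta-\cos\alpha+\nu\tau .$$
The function $\ell(\mathbf x)=G(0;\mathbf x)=\mathbf e(\alpha)\cdot\mathbf x$ is nonpositive on $K$ and vanishes there exactly on $M_+$, apex included. Along (1), with $\theta=\alpha+T-t$,
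$$\tfrac{d}{dt}G(T-t;\mathbf x(t))=\mathbf e(\theta)\cdot\mathbf u-\nu+\Delta_v\sin\theta+\Delta_\omega\,\mathbf m(\theta)\cdot\mathbf x. \tag{2}$$

**The point $E$.** We use the following facts from Proposition 1 of Part II and its proof. The function
$$f(\tau)=\cos\alpha-\nu\tau+\frac{\nu\cos\theta\sin\theta}{1+\sin\theta}-\cos\theta$$
has $f'<0$ on $[0,\tau_h]$ and a single root $\tau_*\in(0,\tau_h)$. Put $\theta_*=\alpha+\tau_*$ and
$$E=(0,y_E),\qquad y_E=\frac{\nu\cos\theta_*}{1+\sin\theta_*},\qquad g_*=(\nu-1)\sin\theta_*.$$
Let $\Gamma(t)$, $0\le t\le\tau_*$, be the play from $E$ with $\mathbf u=\nu\mathbf e(\theta_*-t)$ and $v=\omega=-1$. Its abscissa increases strictly, and it stays in the interior of $K$ until it reaches $M_+$ at $\tau_*$. Along it, $G(\tau_*-t;\Gamma(t))=0$ and $G_\tau(\tau_*-t;\Gamma(t))=g_*$.

The constants in our results are
$$\lambda=\frac{\cot\theta_*}{\nu-1},\qquad \mu=\lambda y_E=\frac{\nu(1-\sin\theta_*)}{(\nu-1)\sin\theta_*},\qquad \kappa=\frac{\lambda}{2y_E}=\frac{1+\sin\theta_*}{2\nu(\nu-1)\sin\theta_*}. \tag{3}$$

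**Tributaries.** For $y>0$ define $R>0$ and $\sigma\in[0,\pi/2)$ by $(|x|+1,y)=\mathbf e(\sigma)+R\,\mathbf m(\sigma)$. Then $\tan\sigma\le|x|/y$, so $\sigma\le\alpha$ in $K$. The tributary through $\mathbf x$ meets the axis after a time $\sigma$, at the height $s=R-\nu\sigma$. It carries the value
$$W_T=\sigma+W_U(s),\qquad W_U(y)=\tau_*+\frac{y-y_E}{\nu-1}.$$
For $x\ge0$ we have $\nabla W_T=\mathbf m(\sigma)/(\nu-1)$, $\nabla\sigma=\mathbf e(\sigma)/R$ and
$$\tfrac{d}{dt}\bigl(t+W_T\bigr)=\frac{\nu+\mathbf m(\sigma)\cdot\mathbf u-\Delta_v\cos\sigma-\Delta_\omega(1-\cos\sigma)}{\nu-1} \tag{4}$$
(cf. Part II, Proposition 2). The tributary feedback $\mathbf u_T=-\nu(\nu-1)\nabla W_T$ makes (4) nonpositive. Since $\sigma\operatorname{sgn}x$ is $C^1$, the function $W_T$ is $C^2$ on $\{y>0\}$. It satisfies $\Delta W_T=1/((\nu-1)R)$, and $\partial_xW_T=0$ on the axis.

**The value.** By Theorems 1–4 of Part II, the game has a value $W$ in nonanticipative strategies. The relay, with Filippov sliding on the axis, is such a strategy and guarantees $t_f\ge W$ against every evader control. The *tributary region* $\mathcal T$ is the interior, in the plane, of
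$$\{\mathbf x\in K:\ s>y_E,\ W=W_T\}.$$

**Noise and sampling.** The noisy game has the dynamics
$$d\mathbf x=\mathbf f\,dt+\sqrt{2\varepsilon}\,d\mathbf B, \tag{5}$$
where $\mathbf B$ is a standard planar Brownian motion and the controls are progressively measurable. The payoff is $\mathbb E\,t_f$. A strategy is a progressively measurable functional of the state path. For $\varepsilon>0$, two strategies determine a play that is unique in law, by Girsanov's theorem (Karatzas and Shreve 1991, Section 5.3). This defines the lower and upper values $V_\varepsilon^-\le V_\varepsilon^+$.

The sampled game has the dynamics (1). At each instant $nh$, an *$h$-sampled* player fixes a measurable control on $[nh,(n+1)h)$ as a function of the play up to $nh$. Under noise or sampling we set $\operatorname{sgn}0=1$.

Throughout, $T_0=W_T(\mathbf x_0)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\nu$, $\alpha$ and the compact set of initial states under consideration.

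## 3 Plays through the point $E$

### 3.1 The tributary region

Let $y_D(\tau)=(\cos\theta-\cos\alpha+\nu\tau)/\sin\theta$, so that $G(\tau;0,y)=(y_D(\tau)-y)\sin\theta$. Put $F(\tau)=\tau-W_U(y_D(\tau))$. The first assertion below is a quantitative form of the axis comparison of Part II.

**Lemma 1 (Comparison identities).** *On $[0,\tau_h]$ we have $F(\tau)\ge c(\tau-\tau_*)^2$. Moreover,*
$$\tau-W_U(y)=F(\tau)+\frac{G(\tau;0,y)}{(\nu-1)\sin\theta}\qquad(0\le\tau\le\tau_h), \tag{6}$$
$$\tau-W_T(\mathbf x)=F(\tau_h)+\frac{G(\tau;\mathbf x)}{\nu-1}\qquad(x\ge0,\ \tau=\sigma+\tau_h). \tag{7}$$

*Proof.* We have $F(\tau_*)=0$ and $F'=-f\cos\theta/((\nu-1)\sin^2\theta)$. Thus $F'$ has the sign of $\tau-\tau_*$ on $[0,\tau_h)$ and $F''(\tau_*)>0$, which gives the bound. Identity (6) holds for all real $y$ because $W_U$ is affine. In the coordinates $(R,\sigma)$,
$$G(\tau;\mathbf x)=\cos(\theta-\sigma)-R\sin(\theta-\sigma)-\cos\alpha+\nu\tau. \tag{8}$$
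Hence $G(\sigma+\tau_h;\mathbf x)=G(\tau_h;0,s)$, and (7) is (6) at $(\tau_h,s)$. ∎

In particular, $W_T$ extends to the apex with the negative value $-F(0)$.

A *reflected path* with a continuous perturbation $\mathbf N$, $\mathbf N(0)=0$, is a path in $\{x\ge0\}$ of the form
$$\mathbf x(t)=\mathbf x_0+\int_0^t\bigl(\mathbf u+\mathbf b(\mathbf x)\bigr)\,dt'+\mathbf N(t)+(I(t),0). \tag{9}$$
Here $\|\mathbf u\|\le\nu$, and $I$ is continuous, nondecreasing, zero at $t=0$, and increases only when $x=0$. Folding a noiseless relay play by $x\mapsto|x|$ gives a reflected path with $\mathbf N=0$. We consider initial states in $K$ that satisfy
$$s>y_E,\qquad G(\tau;|x|,y)<0\quad\text{for }0\le\tau\le\min\{W_T,\ \sigma+\tau_h\}. \tag{10}$$

**Lemma 2 (Rigidity).** *Let a reflected path with $\mathbf N=0$ start at a state satisfying (10) and stay in $K$ on $[0,t]$. If $0\le\tau\le\tau_h$, $t+\tau\le T_0$ and $G(\tau;\mathbf x(t))\ge0$, then $t+\tau=T_0$ and $\mathbf x(t)\in\Gamma$.*

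*Proof.* By (4), and because $\partial_xW_T=0$ on the axis, $W_T(\mathbf x(t'))\ge T_0-t'\ge0$ on $[0,t]$. In particular the path avoids the apex.

Put $T=t+\tau$. Let $t_1$ be the last time $t'\in[0,t]$ at which $t'=0$, or $x(t')=0$, or $T-t'\ge\sigma(\mathbf x(t'))+\tau_h$. Then $\tau_1=T-t_1$ satisfies $\tau_1\le\min\{W_T,\sigma+\tau_h\}$ at $\mathbf x(t_1)$. There is no reflection on $(t_1,t]$, so (2) gives $G(\tau_1;\mathbf x(t_1))\ge0$.

Now (7) excludes $\tau_1=\sigma+\tau_h$, and (10) excludes $t_1=0$. So $x(t_1)=0$, and (6) forces $\tau_1=\tau_*$, $\mathbf x(t_1)=E$ and $T=T_0$. The nonincreasing function $G(T-t';\mathbf x(t'))$ therefore vanishes on $[t_1,t]$. By (2), $\mathbf u=\nu\mathbf e(\alpha+T-t')$ almost everywhere there, so the path follows $\Gamma$. ∎

**Proposition 1 (The tributary region).** *$\mathcal T$ is the set of states of $K$ that satisfy (10). It contains the universal line $\{0\}\times(y_E,\infty)$ and all interior points of $K$ outside a bounded set.*

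*Proof.* Condition (10) defines an open subset of the interior of $K$. On it the relay guarantees $T_0$, by Lemma 2 with $\tau=0$. Against the relay, the play along the tributary, the universal line and $\Gamma$ exits by $T_0$. Hence $W=W_T$ on this set.

Conversely, let $\mathbf x\in\mathcal T$ have $x\ge0$, and suppose that $G(\tau;\mathbf x)\ge0$ for some $\tau$ in the range of (10). By (6), $x>0$, and by (7), $\theta-\sigma<\pi/2$. Both $G(\tau;\cdot)$ and $W_T$ increase strictly in the direction $\mathbf e(\theta)+\mathbf m(\sigma)$. Moving $\mathbf x$ slightly, we may assume that $G(\tau;\mathbf x)>0$ and $\tau<W(\mathbf x)$.

Let the evader play $\nu\mathbf e(\theta-t)$ against the relay for $t\le\tau$. While $x>0$, the angle $\beta=\theta-t-\sigma$ obeys $\dot\beta=-\nu\cos\beta/R$, so it stays below $\pi/2$. The axis can thus be reached only when $\theta-t<\pi/2$, and from then on $u_x>0$ keeps $x\ge0$. So (2) is nonnegative both off and on the axis. This gives $t_f\le\tau<W(\mathbf x)$, a contradiction.

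On the universal line, (10) follows from (6). Finally, let an interior point of $K$ have $R>\nu$ and $s>\max\{y_E,y_D(\tau_h)\}$, which holds outside a bounded set. By (8), $G_\tau=\nu-\sin\beta-R\cos\beta$ with $\beta=\theta-\sigma$. This is convex in $\beta\in[0,\pi/2]$ and negative at $\beta=0$. So the maximum of $G$ over $[0,\sigma+\tau_h]$ is attained at an end point, and $G<0$ at both. ∎

### 3.2 Leaving the axis

Let $\Lambda=\{\mathbf x\in K:x\ge0,\ W_T=\tau_*\}$. This is an arc issued from $E$, on which $R=y_E+\sigma$ and $d\mathbf x/d\sigma=R\,\mathbf e(\sigma)$. Consequently, on $\Lambda\setminus\{E\}$,
$$\|\mathbf x-E\|\le x/\cos\alpha,\qquad \mathbf e(\phi)\cdot(\mathbf x-E)>0\quad(0\le\phi<\pi/2). \tag{11}$$

Continue $\Gamma$ beyond $\tau_*$ with the same controls. The derivative of $\ell(\Gamma(t))$ at $\tau_*$ is $g_*$. Fix $\eta\in(0,\tau_*)$ so small that $\theta_*+2\eta<\pi/2$, the abscissa of $\Gamma$ is positive on $(0,\tau_*+\eta]$, and
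$$\ell(\Gamma(t))/(t-\tau_*)\ge g_*/2\qquad(0<|t-\tau_*|\le\eta). \tag{12}$$

The evader *breaks away to the right* by playing $\nu\mathbf e(\theta_*-t)$ for a time $\tau_*+\eta$, whatever its position. This is the committed heading of Part II for the primary $\Gamma$. Breaking away to the left is the mirror image.

If the game has not ended by then, the evader plays $-\nu\nabla\varrho$, where $\varrho=\|\mathbf x+(0,a)\|$ and $a=(\nu-1)/2$. In $K$ the drift of $\varrho$ is then at most $-\nu+1+a+\varepsilon/a\le-a/2$ for small $\varepsilon$. The expected remaining time is therefore at most $2\varrho/a$.

**Lemma 3 (Gain from an offset).** *There is $r>0$ with the following property. Let the evader break away to the right from $\mathbf z=(x,y)\in K$, against any pursuer control.*

*(a) If $\varepsilon\ge0$ is small, $D=\operatorname{dist}(\mathbf z,\Lambda)\le r$ and $0\le d\le x$, then*
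$$\mathbb E\,t_f\le W_T(\mathbf z)-\lambda d+C(d^2+D^2+\varepsilon).$$

*(b) Let $\varepsilon=0$ and $\mathbf z=E+O(h)$, with $x$ of either sign. If $\bar\omega$ is the mean of $\omega$ on $[0,h]$, then*
$$t_f\le W_T(\mathbf z)-\lambda\bigl(x+(1+\bar\omega)y_Eh\bigr)+O(h^2).$$

The proof is in Appendix A. It applies unchanged, conditionally on the past, to a breakaway that starts at a stopping time.

## 4 The noisy game

### 4.1 The strategies and the main result

Put
$$x_\varepsilon=\frac{\varepsilon}{2y_E}\log\frac1\varepsilon,\qquad \Omega_\varepsilon=\{|x|<x_\varepsilon,\ |y-y_E|<\varepsilon^{1/4}\},$$
so that $\lambda x_\varepsilon=\kappa\varepsilon\log(1/\varepsilon)$. Let $t_1$ be the first time at which $W_T=\tau_*$. Let $t_2\ge t_1$ be the first time from $t_1$ on at which the state is outside $\Omega_\varepsilon$. The *waiting strategy* plays $\mathbf u_T$ until $t_2$ and then breaks away to the side containing the state.

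**Theorem 1 (Loss from noise).** *Let $\nu>1$, $0<\alpha<\pi/2$, and let $\mathcal K\subset\mathcal T$ be compact. For all sufficiently small $\varepsilon>0$ and all $\mathbf x_0\in\mathcal K$, the following hold in the game (5).*

*(i) Pursuer's guarantee. Against every evader control, the relay gives*
$$\mathbb E\,t_f\ge W(\mathbf x_0)-\kappa\varepsilon\log(1/\varepsilon)-C\varepsilon.$$

*(ii) Evader's guarantee. Against every pursuer control, the waiting strategy gives*
$$\mathbb E\,t_f\le W(\mathbf x_0)-\kappa\varepsilon\log(1/\varepsilon)+C\varepsilon.$$

*Hence $V^\pm_\varepsilon=W-\kappa\varepsilon\log(1/\varepsilon)+O(\varepsilon)$ uniformly on $\mathcal K$.*

**Corollary 1 (Vanishing viscosity).** *Let $H^*(\mathbf x,\mathbf p)=1-\nu\|\mathbf p\|+|p_y|+|p_xy-p_yx|$. Suppose that $W^\varepsilon\in C^2(\operatorname{int}K)\cap C(K)$ is nonnegative, grows at most linearly, and solves*
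$$\varepsilon\Delta W^\varepsilon+H^*(\mathbf x,\nabla W^\varepsilon)=0\ \text{ in }\operatorname{int}K,\qquad W^\varepsilon=0\ \text{ on }\partial K.$$
*Then $W^\varepsilon=W-\kappa\varepsilon\log(1/\varepsilon)+O(\varepsilon)$ locally uniformly on $\mathcal T$.*

### 4.2 Proof of Theorem 1

**The pursuer.** By Tanaka's formula, a folded relay play of (5) is a reflected path (9), in which $\mathbf N/\sqrt{2\varepsilon}$ is a planar Brownian motion. We work with this path and with the operator
$$\mathcal L\Psi=1-\nu\|\nabla\Psi\|+\mathbf b\cdot\nabla\Psi+\varepsilon\Delta\Psi.$$

Since $G_\tau=g_*>0$ along $\Gamma=\Gamma[0,\tau_*]$, the equation $G(P(\mathbf x);\mathbf x)=0$ defines a smooth primary value $P$ near $\Gamma$, with $P(\Gamma(t))=\tau_*-t$. Choose a bounded open neighbourhood $O$ of $\Gamma$ so thin that:

- on $\overline O$ we have $y>0$, $g=G_\tau(P;\cdot)>0$ and $0<\alpha+P<\pi/2$;
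- $P\ge0$ on $\overline O\cap K$, and $P=0$ on $\overline O\cap M_+$;
- on the axis in $\overline O$, by Lemma 1,
$$P-W_T=F(P)\ge c(y-y_E)^2. \tag{13}$$

We have $\nabla P=-\mathbf e(\alpha+P)/g$. The first-order part of $\mathcal L$, including the constant $1$, vanishes on $P$ and, for $x\ge0$, on $W_T$. Fix a smaller open neighbourhood $O'$ of $\Gamma$ and a cutoff $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ on $O'$.

**Lemma 4 (Localization).** *There is $\delta>0$ with the following property. Let a reflected path start at a folded point of $\mathcal K$, and let it stay in $K$ with $\|\mathbf N\|\le\delta$ on $[0,t]$. If $\mathbf x(t)\notin O'$, $0\le\tau\le\tau_h$ and $t+\tau\le T_0+3\delta$, then $G(\tau;\mathbf x(t))\le-\delta$.*

*Proof.* Otherwise there are counterexamples with $\delta\to0$. The term $I$ in (9) is the running maximum of the negative part of the first coordinate of the other terms. It is therefore Lipschitz in them for the uniform norm. By Gronwall's inequality the paths are bounded, so the integrals in (9) are equi-Lipschitz.

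Along a subsequence, the paths converge uniformly, the controls converge weakly, and $t$ and $\tau$ converge. The limit is a reflected path in $K$ with $\mathbf N=0$, $\mathbf x(t)\notin O'$, $t+\tau\le T_0$ and $G(\tau;\mathbf x(t))\ge0$. This contradicts Lemma 2. ∎

Let
$$\hat t=\min\bigl\{t_f,\ T_0+\delta,\ \inf\{t:\|\mathbf N(t)\|\ge\delta\}\bigr\}.$$
Lemma 4 with $\tau=0$ keeps the state away from the apex up to $\hat t$. The state therefore stays in a fixed compact set $Q\subset\{x\ge0,\ y>0\}$.

**Lemma 5 (Approximate subsolution).** *For small $\varepsilon$ there are smooth functions $\widehat W$ on $Q$ and $J\ge0$ on $Q\cap\overline O$ such that $\Psi=\widehat W-\chi J$ satisfies $\|\nabla\Psi\|\le C$ and the following.*

*(a) $-C\varepsilon\le\widehat W-W_T+\lambda x_\varepsilon\le0$ and $|J-(\widehat W-P)^+|\le C\varepsilon$.*

*(b) $\mathcal L\Psi\ge-C\varepsilon$ in $O'$, outside $O$, and at the points of $O$ where $\widehat W-P\le-\delta$.*

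*(c) $\partial_x\Psi\ge0$ on the axis.*

*Proof.* *The tributary branch.* Let $w=(W_T-\tau_*)/\sqrt\varepsilon$ and $\gamma(w)=e^{-c_1w^2}$, and set
$$\widehat W=W_T-\lambda x_\varepsilon-a_2\,\varepsilon\int_{-\infty}^w\gamma\;-\;a_1\,\varepsilon^{3/2}\gamma(w)e^{-x/\varepsilon}.$$
The positive constants $c_1$ and $a_1$ are chosen in the last step, and $a_2=(\nu+1+\max_Q\|\mathbf b\|)a_1$. The first bound in (a) is immediate. Differentiation gives
$$\nabla\widehat W=(1-a_2\sqrt\varepsilon\,\gamma)\nabla W_T+\bigl(a_1\sqrt\varepsilon\,\gamma e^{-x/\varepsilon},0\bigr)+O(\varepsilon),$$
$$\varepsilon\Delta\widehat W=-a_1\sqrt\varepsilon\,\gamma e^{-x/\varepsilon}+O(\varepsilon).$$
Since $-\nu\|\nabla W_T\|+\mathbf b\cdot\nabla W_T=-1$, it follows that
$$\mathcal L\widehat W\ge\sqrt\varepsilon\,\gamma\,\bigl[a_2-(\nu+\|\mathbf b\|+1)a_1\bigr]-C\varepsilon\ge-C\varepsilon.$$
On the axis, $\partial_x\widehat W=a_1\sqrt\varepsilon\,\gamma(w)$ exactly.

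*The transition profile.* For nonzero vectors $\mathbf p\ne\mathbf p'$ put
$$k(\mathbf p,\mathbf p')=\frac{\nu\,(\|\mathbf p\|\|\mathbf p'\|-\mathbf p\cdot\mathbf p')}{\|\mathbf p\|\,\|\mathbf p-\mathbf p'\|^2}.$$
Suppose that $\|\mathbf p'\|\le L\|\mathbf p\|$ and $0\le\vartheta\le1$. The inequality $X-Y\ge(X^2-Y^2)/(2X)$, valid for $X>0$, gives
$$\nu\Bigl[(1-\vartheta)\|\mathbf p\|+\vartheta\|\mathbf p'\|-\|(1-\vartheta)\mathbf p+\vartheta\mathbf p'\|\Bigr]\ge k(\mathbf p,\mathbf p')\,\|\mathbf p-\mathbf p'\|^2\,\frac{\vartheta(1-\vartheta)}{1+L\vartheta}. \tag{14}$$

From now on $k=k(\nabla W_T,\nabla P)$ and $L>\max\|\nabla P\|/\|\nabla W_T\|$. The cosine of the angle between these two gradients is $\sin(\alpha+P-\sigma)<1$. So $k$ is smooth and positive on $\overline O\cap\{x\ge0\}$. At $E$ the gradients are $(0,\frac1{\nu-1})$ and $(-\lambda,\frac1{\nu-1})$, whence
$$k(E)=\mu/\lambda^2=y_E/\lambda. \tag{15}$$

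Define $\vartheta(\zeta)\in(0,1)$ by $\zeta=\log\vartheta-(1+2L)\log(1-\vartheta)$, and let $\Theta(\zeta)=\int_{-\infty}^\zeta\vartheta$. Then
$$\vartheta'=\frac{\vartheta(1-\vartheta)}{1+2L\vartheta},\qquad \max\{\vartheta,\Theta\}\le e^\zeta,\qquad 1-\vartheta\le e^{-\zeta/(1+2L)}.$$
Hence $\Theta-\zeta^+$, $\zeta\vartheta-\Theta$ and $(1+\zeta^2)\vartheta'$ are bounded. Set
$$J=\frac\varepsilon k\,\Theta(\zeta),\qquad \zeta=\frac{k(\widehat W-P)}{\varepsilon}.$$
This gives the second bound in (a).

*The differential inequality.* With $\mathbf p=\nabla\widehat W$ and $\mathbf p'=\nabla P$,
$$\nabla J=\vartheta\,(\mathbf p-\mathbf p')+\varepsilon(\zeta\vartheta-\Theta)\frac{\nabla k}{k^2}, \tag{16}$$
$$\varepsilon\Delta J=k\vartheta'\|\mathbf p-\mathbf p'\|^2+\varepsilon\vartheta\,\Delta(\widehat W-P)+O(\varepsilon).$$
In particular $\nabla\Psi$ is bounded. Since $k(\mathbf p,\mathbf p')=k+O(\sqrt\varepsilon)$, inequality (14) yields
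$$\mathcal L(\widehat W-J)\ge(1-\vartheta)\mathcal L\widehat W+\vartheta\mathcal LP+\|\mathbf p-\mathbf p'\|^2\vartheta(1-\vartheta)\Bigl[\frac{k-C\sqrt\varepsilon}{1+L\vartheta}-\frac{k}{1+2L\vartheta}\Bigr]-C\varepsilon .$$
The bracket is at least $c\vartheta-C\sqrt\varepsilon$, and $\vartheta(c\vartheta-C\sqrt\varepsilon)\ge-C'\varepsilon$. Also $\mathcal LP=O(\varepsilon)$. This proves (b) in $O'$.

Outside $O$ we have $\Psi=\widehat W$. Where $\widehat W-P\le-\delta$, the function $\chi J$ and its first two derivatives are $O(e^{-c/\varepsilon})$. This proves the rest of (b).

*The axis.* On the axis, $y-y_E=(\nu-1)\sqrt\varepsilon\,w$. In $\overline O$ we have $k\ge k(E)-C|y-y_E|$ there, and $k(E)\lambda x_\varepsilon=\frac\varepsilon2\log\frac1\varepsilon$ by (15). Using $\widehat W\le W_T-\lambda x_\varepsilon$ and (13), we obtain
$$\zeta\le-\tfrac12\log\tfrac1\varepsilon+C\sqrt\varepsilon\,|w|\log\tfrac1\varepsilon-2c_1w^2.$$
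The constants in this inequality do not depend on the two correction terms in $\widehat W$, and we take it as the definition of $c_1$. For small $\varepsilon$ it gives $e^\zeta\le2\sqrt\varepsilon\,\gamma(w)$.

Since $\varepsilon|\zeta|$ is bounded, (16) gives $|\partial_x(\chi J)|\le C_1e^\zeta$. Here $C_1$ is independent of $a_1$ once $\varepsilon$ is small. The choice $a_1=2C_1$ proves (c). ∎

We now prove (i). Let $\Phi$ be a nondecreasing $C^2$ function with $\Phi(z)\le z$, equal to $z$ for $z\le T_0$ and constant for $z\ge T_0+\delta$. Its derivatives can be bounded in terms of $\delta$ alone.

We claim that $\mathcal L\Psi(\mathbf x(t))\ge-C\varepsilon$ whenever $t\le\hat t$ and $t+\Psi(\mathbf x(t))\le T_0+\delta$. By Lemma 5(b), only the case $\mathbf x(t)\in O\setminus O'$ needs proof. There Lemma 4 gives $t+P>T_0+3\delta$, while $\Psi\ge\min\{\widehat W,P\}-C\varepsilon$. Hence $\widehat W-P\le-\delta$, and the claim follows.

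Apply Itô's formula to $\Phi(t+\Psi(\mathbf x(t)))$. Its drift is at least $\Phi'\mathcal L\Psi+\varepsilon\Phi''\|\nabla\Psi\|^2\ge-C\varepsilon$, and the reflection term is nonnegative by Lemma 5(c). If $\mathbf x_0\in O$, then $P(\mathbf x_0)>T_0$ by (10), so $J(\mathbf x_0)\le C\varepsilon$. In all cases, therefore,
$$\mathbb E\,\Phi\bigl(\hat t+\Psi(\mathbf x(\hat t))\bigr)\ge\Psi(\mathbf x_0)-C\varepsilon\ge T_0-\lambda x_\varepsilon-C\varepsilon .$$

It remains to bound the left side by $\mathbb E\,t_f+C\varepsilon$.

- If $\hat t=t_f$, then $\ell(\mathbf x(\hat t))=0$, and Lemma 4 places the state in $O'\cap M_+$. There $\Psi\le P+C\varepsilon=C\varepsilon$, so $\Phi\le t_f+C\varepsilon$.
- If $\hat t=T_0+\delta$, then $\Phi\le T_0+\delta\le t_f$.
- The remaining event has probability at most $C\varepsilon$ by Doob's inequality, and $\Phi\le T_0+\delta$ on it.

This proves (i).

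**The evader.** Cap $t_1$ and $t_2$ at $t_f$. Up to $t_2$ we have $R\ge y_E/2$ and $W_T\ge0$. By (4) and Itô's formula, $t+W_T$ has drift at most $C\varepsilon$. Hence $\mathbb E\,t_2\le C$ and
$$\mathbb E\bigl[t_2+W_T(\mathbf x(t_2))\bigr]\le T_0+C\varepsilon. \tag{17}$$

In $\Omega_\varepsilon$ the drift of $x$ has modulus at most $y+\nu|x|/y\le\bar y:=y_E+2\varepsilon^{1/4}$, whatever the pursuer does. The $C^2$ function
$$q(x)=\frac{\varepsilon}{\bar y^2}\Bigl(e^{\bar y|x|/\varepsilon}-1-\frac{\bar y|x|}{\varepsilon}\Bigr)\ge0$$
satisfies $\varepsilon q''-\bar y|q'|=1$. So on $\{t_1\le t<t_2\}$,
$$\mathbb E[t_2-t\mid\mathcal F_t]\le q(x_\varepsilon)\le C\varepsilon^{1-\bar y/(2y_E)}\le C\sqrt\varepsilon ,$$
and the same bound holds at the stopping time $t_1$. Writing $(t_2-t_1)^2=2\int_{t_1}^{t_2}(t_2-t)\,dt$, we get $\mathbb E(t_2-t_1)^2\le2q(x_\varepsilon)^2\le C\varepsilon$. It follows that
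$$\mathbb E\|\mathbf x(t_2)-\mathbf x(t_1)\|^2\le C\varepsilon. \tag{18}$$

If the game ends before the level $W_T=\tau_*$ is reached, the remaining time at $t_2$ is $0\le W_T(\mathbf x(t_2))-\lambda x_\varepsilon$. Otherwise apply Lemma 3(a), or its mirror image, at $t_2$ with $d=\min\{|x(t_2)|,x_\varepsilon\}$. By (18), $\mathbb E D^2\le C\varepsilon$.

If $d<x_\varepsilon$, then by (11) the state was in $\Omega_\varepsilon$ at $t_1$, within $Cx_\varepsilon$ of $E$, and it left through a horizontal side. By (18) this has probability at most $C\sqrt\varepsilon$. Together with (17),
$$\mathbb E\,t_f\le T_0-\lambda x_\varepsilon+C\bigl(\sqrt\varepsilon\,x_\varepsilon+x_\varepsilon^2+\varepsilon\bigr),$$
which is (ii). ∎

*Proof of Corollary 1.* The noise is nondegenerate and $K$ is convex, so $t_f$ is almost surely the hitting time of $\partial K$. Let the evader use the minimizing feedback of $H^*(\mathbf x,\nabla W^\varepsilon)$ against the relay. Then $t+W^\varepsilon$ is a nonnegative local supermartingale up to $t_f$, so $W^\varepsilon(\mathbf x_0)\ge\mathbb E\,t_f$. Theorem 1(i) gives the lower bound.

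Next let the pursuer use the maximizing feedback against the waiting strategy. Then $t+W^\varepsilon$ is a local submartingale. The process $\varrho(\mathbf x(t))$ has bounded drift and diffusion in $K$, and $\mathbb E\,t_f<\infty$, so $\sup_{t\le t_f}\|\mathbf x(t)\|$ is integrable. Dominated convergence gives $W^\varepsilon(\mathbf x_0)\le\mathbb E\,t_f$, and Theorem 1(ii) applies. ∎

## 5 The sampled game

### 5.1 The strategies and the main result

Write $(x_n,y_n)=\mathbf x(nh)$ and $\xi_n=x_n/(hy_n)$. The *sampled relay* of Part II holds $v=-1$ and $\omega=-\operatorname{sgn}\xi_n$ on $[nh,(n+1)h)$. The *saturated law* holds
$$v=-1,\qquad \omega=-\max\{-1,\min\{1,\xi_n\}\}.$$
It turns just enough to cancel the observed offset in one period, when this is possible.

**Theorem 2 (Loss from sampling).** *Let $\nu>1$, $0<\alpha<\pi/2$, and let $\mathcal K\subset\mathcal T$ be compact. For all sufficiently small $h>0$ and all $\mathbf x_0\in\mathcal K$, the following hold in the game (1).*

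*(i) Every $h$-sampled pursuer has $\inf_{\mathbf u}t_f\le W(\mathbf x_0)-\mu h+Ch^2$.*

*(ii) The saturated law has $\inf_{\mathbf u}t_f\ge W(\mathbf x_0)-\mu h-Ch^2$.*

*(iii) The sampled relay has $|\inf_{\mathbf u}t_f-W(\mathbf x_0)+2\mu h|\le Ch^2$.*

*(iv) There is an $h$-sampled evader with $t_f\le W(\mathbf x_0)+Ch^2$ against every measurable pursuer control.*

Thus the leading loss of the sampled relay can be halved, and no sampled pursuer can reduce it further.

### 5.2 Proof of Theorem 2

**The pursuer.** Let $j=1$ for the saturated law and $j=2$ for the sampled relay. We show that $t_f\ge T_0-j\mu h-Ch^2$. We may assume that $t_f\le T_0$, so that the state is bounded. By symmetry we may also assume that the exit is through $M_+$. The argument allows either convention for $\operatorname{sgn}0$.

Under both laws, $\omega\ne-\operatorname{sgn}x(t)$ only when $x(t)=O(h)$. At a fixed distance from the apex this means $1-\cos\sigma=O(h^2)$. Since $W_T$ is negative at the apex, (4) and a continuity argument show that the state stays away from it and that
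$$t+W_T(\mathbf x(t))\ge T_0-Ch^2\qquad(0\le t\le t_f). \tag{19}$$
Consequently no time $t$ satisfies both
$$t_f-t=\sigma+\tau_h+O(h)\qquad\text{and}\qquad G(t_f-t;|x|,y)\ge-O(h). \tag{20}$$
Indeed, (7) and (19) would then give $t_f\ge T_0+F(\tau_h)-O(h)>T_0$.

Let $t_1\ge0$ be the smallest time such that $\omega=-1$ and $t_f-t<\sigma+\tau_h$ on $(t_1,t_f)$. The exit point has $x\ge c$, so $t_1<t_f$. We have $x(t_1)\ge-Ch$, and (2) gives $G(t_f-t_1;\mathbf x(t_1))\ge0$.

By (20), $t_f-t_1<\sigma+\tau_h$ at $t_1$. If $t_1=0$, then $x(0)\ge0$ and (10) is violated. So $t_1$ is a sampling instant, and $\omega\ne-1$ on the preceding period.

Let $(x,y)$ be the state at $t_0=t_1-h$, let $\omega$ be the control held on that period, and put $\tau=t_f-t_0$. Then $x\le hy$ and $x(t_1)\ge0$, so $x=O(h)$. The definitions of the two laws give
$$x+(1+\omega)hy\le jhy. \tag{21}$$
Integrating (2) over $[t_0,t_1]$, we obtain, with $\theta=\alpha+\tau$,
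$$G(\tau;0,y)\ge-\bigl(x+(1+\omega)hy\bigr)\cos\theta-Ch^2. \tag{22}$$

Now $\tau\le\tau_h+O(h)$, and (20) excludes $\tau\ge\tau_h$. Hence $\cos\theta>0$, and (22) also gives $y\le y_D(\tau)+Ch$. Since $W_T(x,y)=W_U(y)+O(h^2)$, combining (19), (6), (21) and (22) yields
$$t_f-T_0\ge F(\tau)-jh\,\frac{y_D(\tau)\cot\theta}{\nu-1}-Ch^2\ge c(\tau-\tau_*)^2-Ch|\tau-\tau_*|-j\mu h-Ch^2.$$
Minimizing over $\tau$ proves (ii) and the lower bound in (iii).

**The evader.** In each construction below, an exit before the breakaway gives $t_f\le T_0-\tau_*/2$, so we disregard that case.

*Against an arbitrary sampled pursuer.* The evader plays $\mathbf u_T$ until $W_T=\tau_*$, so that $t+W_T\le T_0$. If at that time $|x|\ge y_Eh$, it breaks away to its own side. Lemma 3(a) with $d=y_Eh$ then gives (i).

Otherwise it continues with $\mathbf u_T$ until the next sampling instant, where the state is $E+O(h)$. The pursuer's mean turn rate $\bar\omega$ for the coming period is now fixed. By Lemma 3(b) and its mirror image, breaking away to the right or to the left gives, respectively,
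$$t_f\le T_0-\mu h\mp\lambda(x+\bar\omega y_Eh)+Ch^2. \tag{23}$$
One of the two choices proves (i).

*Against the sampled relay.* The evader plays $\mathbf u_T$ and reaches the axis at the height $s(\mathbf x_0)>y_E$. At the next sampling instant, $|\xi_n|\le2$. From then on it holds $\mathbf u=(u_n,-\sqrt{\nu^2-u_n^2})$ with $u_n=O(h)$. While $|\xi_n|\le2$ and $y_n\ge y_E/2$,
$$\bigl|\xi_{n+1}-\xi_n+\operatorname{sgn}\xi_n-u_n/y_n\bigr|\le C_1h,$$
where $C_1$ does not depend on the choice of $u_n$. In particular the bound $|\xi_n|\le2$ persists.

Let $d_n=\operatorname{dist}(\xi_n,\mathbb Z)$. Choose $u_n/y_n$ of modulus $\min\{d_n,(C_1+C_2)h\}$, directed toward the nearest integer. Then
$$d_{n+1}\le\max\{C_1h,\ d_n-C_2h\}.$$
The descent to the height $y_E$ takes at least $c/h$ periods. With $C_2=1/c$ we therefore have $d_n\le C_1h$ when that height is passed. After at most two more periods, $\xi_n=O(h)$.

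At that instant $x=O(h^2)$ and $y=y_E+O(h)$. Also $t+W_T\le T_0+Ch^2$ by (4), because $\sigma$ and $u_n$ were $O(h)$ during the descent. The relay now holds $\bar\omega=\pm1$, so the better choice in (23) gives $t_f\le T_0-2\mu h+Ch^2$. This completes (iii).

*A sampled evader.* The evader holds $\mathbf u_T(\mathbf x(nh))$ until the first sampling instant with $W_T\le\tau_*$, and then breaks away to its own side. The held direction differs from the current one by $O(h)$, so the right side of (4) is at most $Ch^2$. Without noise the breakaway ends the game during its open-loop phase (Appendix A). Lemma 3(a), with $d=0$ and $D=O(h)$, gives (iv). ∎

**Remark 1 (Randomization).** The average of the two bounds in (23) does not involve $\bar\omega$. An evader that chooses its side by a fair coin therefore obtains the bound in (i), in expectation, even against a sampled pursuer that randomizes. This is an instance of the instantaneous mixed strategy of Isaacs (1965).

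## 6 Comparison with known viscosity rates

For Lipschitz solutions of Hamilton–Jacobi equations, the classical vanishing-viscosity rate is $O(\sqrt\varepsilon)$ (Crandall and Lions 1984). For quadratic and uniformly convex Hamiltonians the sharp uniform rate is $\varepsilon\log(1/\varepsilon)$ (Qian et al. 2024; Cirant and Goffi 2025; Chaintron and Daudin 2025).

The closest pointwise result is that of Liu, Tran and Yu (2026). For quadratic Hamiltonians and Lipschitz, locally semiconcave data, they prove the rate $O(\varepsilon)$ wherever the solution is twice differentiable. They also exhibit a logarithmic error at a smooth point, caused by a convex corner of the initial datum.

The Hamiltonian $H^*$ is outside these convex classes, and the logarithm has a different origin. The optimal plays from $\mathcal T$ end transversally on a straight boundary with constant data. The singular point $E$ is created by the game, and the universal line carries the error made at $E$ to all of $\mathcal T$. Joining smooth branches by a viscous profile is a standard device for shocks (Goodman and Xin 1992). In Lemma 5 the constant $\kappa$ comes from the tail rate (15) of the profile together with the quadratic contact (13).

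Table 1 evaluates (3) for two examples of Part II.

**Table 1.** Loss coefficients, computed from the data for $E$ in Part II.

| $(\nu,\alpha)$ | $\sin\theta_*$ | $y_E$ | $\lambda$ | $\mu$ (sampling) | $\kappa$ (noise) |
|---|---|---|---|---|---|
| $(1.1,10^\circ)$ | 0.598 | 0.552 | 13.4 | 7.39 | 12.1 |
| $(1.5,30^\circ)$ | 0.832 | 0.454 | 1.33 | 0.605 | 1.47 |

## 7 Conclusion

On the tributary region, for every $\nu>1$ and $0<\alpha<\pi/2$, the pursuer's unavoidable loss is $\kappa\varepsilon\log(1/\varepsilon)+O(\varepsilon)$ under small isotropic noise and $\mu h+O(h^2)$ under sampling. The relay is optimal to within $O(\varepsilon)$ in the first case and doubles the leading loss in the second.

We have not treated the primary region, the barrier or its cusp. Nor do the theorems cover the level-set and semi-Lagrangian discretizations of Part II. They do show that, on the benchmark proposed there, an isotropic artificial viscosity $\varepsilon$ by itself produces an error that is not $O(\varepsilon)$.

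## Appendix A Proof of Lemma 3

*The comparison path.* Let $\mathbf N=\sqrt{2\varepsilon}\,\mathbf B$ and $N^*=\max_{t\le\tau_*+\eta}\|\mathbf N(t)\|$, so that $\mathbb E(N^*)^2\le C\varepsilon$. On $[0,\tau_*+\eta]$ the state is bounded by $C(1+N^*)$. The last phase of the breakaway therefore gives, for each fixed $r'>0$,
$$\mathbb E[t_f;\ N^*>r']\le C\,\mathbb E[1+N^*;\ N^*>r']\le C(r')\,\varepsilon. \tag{24}$$

Let $A(x,y)=(-y,x)$, so that $\mathbf e(\beta)\cdot e^{At}\mathbf p=\mathbf e(\beta+t)\cdot\mathbf p$. With the same heading and noise, the play against $v=\omega=-1$ is
$$\bar{\mathbf x}(t)=\Gamma(t)+e^{At}(\mathbf z-E)+\mathbf Y(t),\qquad \mathbf Y(t)=\int_0^te^{A(t-t')}d\mathbf N(t').$$
Integration by parts gives $\|\mathbf Y\|\le CN^*$. As in the committed-heading lemma of Part II, variation of constants gives
$$\mathbf e(\beta)\cdot\bigl(\mathbf x(t)-\bar{\mathbf x}(t)\bigr)=\int_0^t\bigl[\Delta_v\sin\phi+\Delta_\omega\,\mathbf m(\phi)\cdot\mathbf x(t')\bigr]dt',\qquad\phi=\beta+t-t'. \tag{25}$$

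For $\beta\in\{0,\alpha\}$ and $t\le\tau_*+\eta$ we have $0\le\phi\le\pi/2-\eta$. The integrand is thus nonnegative as long as the state is in $K$ and
$$x+y\tan\eta>0. \tag{26}$$
Up to the exit or the first failure of (26), we therefore have $x\ge\bar x$ and $\ell(\mathbf x)\ge\ell(\bar{\mathbf x})$. In particular, (26) can first fail in $K$ only at a time when $\bar x\le0$.

*Starting near $E$.* Let $\|\mathbf z-E\|\le r_0$. If $N^*\le r_0$, then $\bar x(t)\le0$ is possible only for $t$ in an interval that shrinks to $\{0\}$ as $r_0\to0$. At such times the state is close to $E$. So for small $r_0$, condition (26) holds on $[0,\min\{t_f,\tau_*+\eta\}]$ whenever $N^*\le r_0$.

Define the stopping time
$$\bar t=\min\bigl\{\tau_*+\eta,\ \inf\{t\ge\tau_*-\eta:\ell(\bar{\mathbf x}(t))>0\}\bigr\}.$$
By (12), $|\bar t-\tau_*|\le C(\|\mathbf z-E\|+N^*)$. Decrease $r_0$ so that $|\bar t-\tau_*|<\eta$ on $\{N^*\le r_0\}$. On that event $\ell(\bar{\mathbf x}(\bar t))=0$ and $t_f\le\bar t$.

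The process
$$M(t)=\mathbf e(\theta_*-t)\cdot\mathbf Y(t)=\int_0^t\mathbf e(\theta_*-t')\cdot d\mathbf N(t')$$
is a martingale, and it differs from $\ell(\mathbf Y(t))$ by at most $C|t-\tau_*|N^*$. Expanding $\ell(\bar{\mathbf x}(\bar t))=0$ about $\tau_*$ gives
$$g_*(\bar t-\tau_*)+\mathbf e(\theta_*)\cdot(\mathbf z-E)+M(\bar t)=O\bigl(\|\mathbf z-E\|^2+(N^*)^2\bigr).$$
This also holds on $\{N^*>r_0\}$, where the left side is $O(1+N^*)$. Moreover,
$$\tau_*-\mathbf e(\theta_*)\cdot(\mathbf z-E)/g_*=W_U(y)-\lambda x=W_T(\mathbf z)-\lambda x+O(x^2). \tag{27}$$
Optional stopping and (24) now give
$$\mathbb E\,t_f\le W_T(\mathbf z)-\lambda x+C\bigl(\|\mathbf z-E\|^2+\varepsilon\bigr).$$

For $x\ge0$, (11) gives $\|\mathbf z-E\|\le C(x+D)$. The right side is then at most $W_T(\mathbf z)-(\lambda x-C_3x^2)+C(D^2+\varepsilon)$. Choose $r_1\le r_0$ such that $\lambda x-C_3x^2$ increases on $[0,r_1]$. This proves (a) when $\|\mathbf z-E\|\le r_1$.

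*Starting away from $E$.* Let $\|\mathbf z-E\|>r_1$ and $D\le r$. By (11) and compactness, for all small $r$,
$$\mathbf e(\phi)\cdot(\mathbf z-E)\ge c\qquad(0\le\phi\le\theta_*+\eta),$$
with $c$ independent of $r$. If $r$ is small and $N^*\le r$, then $\bar x>0$ throughout, so (26) does not fail. Also $\ell(\bar{\mathbf x}(\tau_*-c_2))>0$ for some $c_2>0$ independent of $r$. By (24),
$$\mathbb E\,t_f\le\tau_*-c_2+C\varepsilon.$$
Take $r$ so small that $W_T(\mathbf z)\ge\tau_*-c_2/2$. Since $\lambda d-Cd^2\le c_2/2$ for all $d$ once $C$ is large, (a) follows.

*Part (b).* Now $\mathbf N=0$ and (26) holds. Use (25) with $\beta=\alpha$ and $t=\tau_*+O(h)$, and keep only the contribution of $\Delta_\omega$ on $[0,h]$. There $\mathbf m(\phi)\cdot\mathbf x=y_E\cos\theta_*+O(h)$. If the game has not ended by $t$, then
$$0\ge\ell(\mathbf x(t))\ge g_*(t-\tau_*)+\mathbf e(\theta_*)\cdot(\mathbf z-E)+(1+\bar\omega)hy_E\cos\theta_*-O(h^2).$$
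Dividing by $g_*$ and using (27) gives (b). ∎

## References

- Braun P, Molloy TL, Barkai G, Shames I (2026) From open-loop representations to closed-loop feedback implementations in differential games: a numerical case study. arXiv:2605.04768
- Chaintron LP, Daudin S (2025) Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton–Jacobi equations. arXiv:2506.13255
- Cirant M, Goffi A (2025) Convergence rates for the vanishing viscosity approximation of Hamilton–Jacobi equations: the convex case. Preprint
- Crandall MG, Lions PL (1984) Two approximations of solutions of Hamilton–Jacobi equations. Math Comp 43:1–19
- Fleming WH (1971) Stochastic control for small noise intensities. SIAM J Control 9:473–517
- Fleming WH, Souganidis PE (1986) Asymptotic series and the method of vanishing viscosity. Indiana Univ Math J 35:425–447
- Goodman J, Xin Z (1992) Viscous limits for piecewise smooth solutions to systems of conservation laws. Arch Ration Mech Anal 121:235–265
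- Isaacs R (1965) Differential Games. Wiley, New York
- Karatzas I, Shreve SE (1991) Brownian Motion and Stochastic Calculus, 2nd edn. Springer, New York
- Lewin J, Olsder GJ (1979) Conic surveillance evasion. J Optim Theory Appl 27:107–125
- Liu Z, Tran HV, Yu Y (2026) Sharp global and almost everywhere convergence rates for periodic homogenization of viscous quadratic Hamilton–Jacobi equations. arXiv:2604.19948
- Qian J, Sprekeler T, Tran HV, Yu Y (2024) Optimal rate of convergence in periodic homogenization of viscous Hamilton–Jacobi equations. Multiscale Model Simul 22
- Ruiz U (2026a) Minimum-time escape from the conic field of view of a Reeds–Shepp pursuer: classification and game value for a slower or equally fast evader. arXiv:2610.27629 (Part I)
- Ruiz U (2026b) Minimum-time escape from the conic field of view of a Reeds–Shepp pursuer: the faster evader. arXiv:2610.38125 (Part II)
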